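\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bad}{Bad}

\begin{document}

\title{A Fixed Optimization Problem Is Rarely Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the loss from optimizing with $N$ noisy samples of
the objective can be made when the problem does not change with $N$. One
method achieves $N^{-1/2}\exp(-o(\sqrt{\log N}))$ on every concave problem
in $\R^n$ at almost all sample sizes, in the sense of logarithmic density.
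This is best possible, even for linear objectives, and optimizing the
sample average falls far short of it.
\end{abstract}

\section{Introduction}

We ask what is lost by acting on a noisy estimate of an objective
function, when the true objective is chosen once and for all and the
estimate gradually improves.

The simplest case already shows the issue. Let the feasible region be
$[0,1]$ and the true objective $-\delta x$, and suppose we maximize
$(-\delta+\sigma u)x$ instead, where $u$ is a standard Gaussian. The
expected loss is $\delta\,P(u>\delta/\sigma)$. This is of order $\sigma$
when $\sigma$ is comparable to $\delta$, and of smaller order otherwise.
With $N$ samples we have $\sigma=N^{-1/2}$, and the familiar $N^{-1/2}$
lower bound of stochastic optimization comes from choosing $\delta$ to
suit $N$. Any one such problem is hard at just one scale.

A general feasible region can have corners on infinitely many scales. At
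how many of them can it be hard? Call $N$ \emph{bad} if the expected loss
exceeds $\eta/\sqrt N$, and measure the bad set by $\sum 1/N$, which counts
the orders of magnitude that it covers. For a decision maker who simply
optimizes the sample average of a Gaussian linear objective, the worst case
is of order $1/\eta$. Our main result is that, for small $\eta$, the worst
case for the best method is of order
\[
n\log^2(1/\eta).
\]
The upper bound holds for all concave problems in $\R^n$ with Lipschitz
noise of finite variance, and the lower bound for linear ones. If $\eta$ is
allowed to decrease with $N$, the critical loss turns out to be
\[
N^{-1/2}\exp\bigl(-\kappa\sqrt{(\log N)/n}\,\bigr).
\]
For $0<\kappa\le1$, the fraction of scales at which this is exceeded can be
kept to $O(\kappa^2)$, and in general to no less. As $\kappa\to\infty$, the
unavoidable fraction tends to one. No curvature, growth or uniqueness
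condition is imposed.

Our starting point is the theorem of Gancarova and Todd \cite{GT} that, for
every compact region, an error of angle $\alpha$ in a linear objective
costs a fraction $(1-\cos\alpha)/2$ of the range on average. Their average
is over a random, symmetrically distributed true objective, and their
decision maker ignores the error. We drop both features. Worst-case rates
at a given $N$ go back to Nemirovski and Yudin \cite{NY}. On a fixed problem
the loss of the sample average is known to be $o(N^{-1/2})$ in probability,
and smaller under growth conditions; see \cite[Chapter 5]{SDR}. Local
minimax rates, in which a competing problem may still vary with $N$, are
studied in \cite{ZCDL} and, for linear objectives, in \cite{YY}. Closest in
spirit is the theory of individual or universal learning rates
\cite{AL,BHMHY}. There $o(N^{-1/2})$ appears as an optimal rate for agnostic
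classification \cite{HM,HX}, with lower bounds that hold for infinitely many
$N$. We know of no earlier result identifying the rate that holds at most
sample sizes.

Section 2 sets up the problem and settles the case of the oblivious
decision maker by means of an exact sum rule. Section 3 contains the method
and the matching lower bound. Section 4 extends the rate to stochastic
gradient oracles and discusses limitations and applications.

\section{Definitions and a Sum Rule}

Let $C\subset\R^n$ be nonempty and compact. Norms are Euclidean, $B^n$ is
the unit ball, and logarithms are natural. The loss below is that of
\cite{GT}.

\begin{definition}
For $u,v,w\in\R^n$, let $\max(v):=\max\{v^Tx:x\in C\}$,
$\ran(v):=\max(v)+\max(-v)$, $\gap_w(x):=\max(w)-w^Tx$, and
\begin{align*}
\loss(v,w)&:=\max\{\gap_w(x):x\in C,\ \gap_v(x)=0\},\\
\max\nolimits_w(u)&:=\max\{u^Tx:x\in C,\ \gap_w(x)=0\}.
\end{align*}
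\end{definition}

\begin{theorem}\label{sumrule}
For all $w$ and $u$, $\loss(w+\sigma u,w)$ is nondecreasing in $\sigma>0$,
and
\[
\int_0^\infty\frac{\loss(w+\sigma u,w)}{\sigma^2}\,d\sigma
=\max(u)-\max\nolimits_w(u).
\]
\end{theorem}

\begin{proof}
For $\tau\ge0$ put $\phi(\tau):=\max\{u^Tx-\tau\gap_w(x):x\in C\}$. When
$\tau>0$, the maximizers are those of $w+u/\tau$. If $x$ and $x'$ are
maximizers for $\tau<\tau'$, adding the two optimality inequalities gives
$\gap_w(x')\le\gap_w(x)$, which proves monotonicity.

The function $\phi$ is convex and Lipschitz, and each maximizer $x$ gives a
subgradient $-\gap_w(x)$. Hence $\phi'(\tau)=-\loss(w+u/\tau,w)$ almost
everywhere. Now $\phi(0)=\max(u)$. Also $\phi(\tau)\to\max_w(u)$ as
$\tau\to\infty$, because $\phi\ge\max_w(u)$, maximizers have gap at most
$\ran(u)/\tau$, and $C$ is compact. Integrate $\phi'$ and substitute
$\tau=1/\sigma$.
\end{proof}

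This is the envelope argument behind Myerson's payment identity \cite{My}.
If $u$ is random with mean zero and $w$ has a unique optimal solution, the
expected integral is $E\max(u)$, whatever $w$ is. The true objective only
decides how this total is spread over the noise levels. If $w$ and $u$ are
independent standard Gaussian vectors, then
$E\phi(\tau)=(\sqrt{1+\tau^2}-\tau)E\max(w)$, and differentiating at
$\tau=\cot\alpha$ recovers the formula of \cite{GT}.

We now introduce sampling, and with it nonlinear objectives.

\begin{definition}
A \emph{concave problem} consists of a compact convex $C\subset\R^n$ of
diameter at most $1$ and a random continuous concave function $f$ on $C$,
with mean $F$, such that the Lipschitz constant $\Lambda$ of $f-F$
satisfies $E\Lambda^2\le1$. It is \emph{Gaussian linear} if $f(x)=\xi^Tx$
with $\xi\sim N(w,I/n)$ for some $w$.

A \emph{method} knows $C$ and, for each $N$, maps independent copies
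$f_1,\dots,f_N$ of $f$ to a point $x_N\in C$, possibly at random. Its
expected loss is $L_N:=\max F-EF(x_N)$. The \emph{oblivious} method
maximizes the average of the $f_i$.
\end{definition}

The two bounds of $1$ only fix the units. For linear objectives, convexity
of $C$ costs nothing, since a point of the convex hull can be replaced by a
random point of $C$ with that mean.

\begin{definition}
The \emph{weight} of a set $A$ of positive integers is
$H(A):=\sum_{N\in A}1/N$. Its \emph{upper} and \emph{lower densities} are
the upper and lower limits of $H(A\cap[1,M])/\log M$ as $M\to\infty$.
\emph{Almost all} $N$ means all outside a set of upper density zero. For a
positive sequence $\eta=(\eta_N)$, possibly constant,
\[
\Bad(\eta):=\{N:L_N>\eta_N/\sqrt N\}.
\]
\end{definition}

The integers in $(a,b]$ have weight at most $\log(b/a)+1$ if $a>0$, and at
least $\log(b/a)-1$ if $a\ge1$.

\begin{theorem}\label{oblivious}
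(a) On every Gaussian linear problem, the oblivious method satisfies
$\sum_N L_N/\sqrt N\le1$. Hence $H(\Bad(\eta))\le1/\eta$ for constant
$\eta$.

(b) If $b_N\ge0$ is nonincreasing and $\sum_N b_N/\sqrt N\le1/100$, there
is a Gaussian linear problem in $\R^2$ on which the oblivious method has
$L_N\ge b_N$ for every $N$.
\end{theorem}

\begin{proof}
(a) The sample average is distributed as $w+u/\sqrt N$ with
$u\sim N(0,I/n)$. Let $\ell(\sigma):=E\loss(w+\sigma u,w)$. By
Theorem \ref{sumrule} and $E\max_w(u)\ge0$,
\[
\sum_N\frac{L_N}{\sqrt N}\le\int_0^\infty\frac{\ell(t^{-1/2})}{\sqrt t}\,dt
=2\int_0^\infty\frac{\ell(\sigma)}{\sigma^2}\,d\sigma
\le2E\max(u).
\]
The right-hand side equals $E\ran(u)\le E\|u\|\le1$.

(b) For $k\ge1$ let $a_k:=30\cdot2^kb_{4^{k-1}}$. For $k\ge2$, the terms
with $4^{k-2}<N\le4^{k-1}$ contribute at least $a_k/80$ to
$\sum b_N/\sqrt N$, and $N=1$ contributes at least $a_1/80$. Thus
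$\sum a_k\le4/5$, and
\[
C:=\Bigl\{\sum_k s_ka_k(1;-2^{-k}):0\le s_k\le1\Bigr\}
\]
is compact and convex with diameter at most $1$. Take $w=(0;1)$, so that
the gap at such a point is $\sum s_ka_k2^{-k}$.

Let $4^{k-1}\le N<4^k$. The sample average is $v=w+g/\sqrt{2N}$ with $g$
standard Gaussian. With probability more than $1/30$ we have $g_1>\sqrt2$
and $g_2\le0$. Then $v_1>2^{-k}\ge2^{-k}v_2$, so a maximizer of $v$ uses the
whole $k$th segment and has gap at least $a_k2^{-k}\ge30b_N$.
\end{proof}

Taking $b_N=2\eta/\sqrt N$ on a longest possible initial interval, and zero
afterwards, gives $H(\Bad(\eta))\ge1/(200\eta)-1$. We may also take $b_N$
of order
\begin{equation}\label{slow}
N^{-1/2}(\log N)^{-1}(\log\log N)^{-2}.
\end{equation}
So the oblivious method can stay this close to the worst-case rate forever.

\section{Analysis of the Optimal Rate}

The sets of nearly optimal solutions are convex and shrink as the tolerance
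decreases. Once thickened by a ball of radius $\eta$, they can lose a
constant fraction of their volume only $O(n\log(1/\eta))$ times. Unless
such a loss is imminent, the centroid of the set that we can estimate now
is close to solutions much better than any we can yet certify. This is the
reasoning of the center-of-gravity method \cite{Le,Ne}, with sample sizes in
the role of iterations.

We need two standard tools. The first uses the median trick of \cite{NY}.
Write $\osc(g):=\max g-\min g$ for a continuous function $g$ on $C$.

\begin{lemma}\label{estimate}
There is an absolute constant $K_0\ge1$ such that, from $qM$ samples, one
can construct a continuous concave $\hat F$ with
$\osc(\hat F-F)\le K_0\sqrt{n/M}$ with probability at least $1-e^{-q/4}$.
\end{lemma}

\begin{proof}
Let $\bar F$ be the average of $M$ samples. By symmetrization,
$E\osc(\bar F-F)\le2E\osc(Z)$, where $Z:=M^{-1}\sum s_i(f_i-F)$ and the
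$s_i$ are independent random signs. Given the samples, $Z(x)-Z(x')$ is
sub-Gaussian with parameter $b\|x-x'\|$, where
$b:=M^{-1}(\sum\Lambda_i^2)^{1/2}$ and $Eb\le M^{-1/2}$. For $t\le1$ the set
$C$ has a $t$-net of size at most $(3/t)^n$. So Dudley's inequality
\cite[Section 8.1]{Ve} bounds the conditional mean of $\osc(Z)$ by an
absolute constant times $b\int_0^1\sqrt{n\log(3/t)}\,dt$. Hence
$E\osc(\bar F-F)\le K_1\sqrt{n/M}$ for an absolute $K_1\ge1$.

Form $q$ independent such averages, and put $r_0:=8K_1\sqrt{n/M}$. Each is
within $r_0$ of $F$ in the seminorm $\osc$ with probability at least $7/8$.
By Hoeffding's inequality, more than half of them are, with probability at
least $1-e^{-q/4}$. Let $\hat F$ be the first average that is within $2r_0$
of more than half of the averages, or the first average if there is no such
one. On the event just described, such an average exists, and it is within
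$3r_0$ of $F$.
\end{proof}

The second is the stability bound for regularized sample averages
\cite{BE,SSSS}.

\begin{lemma}\label{regular}
Fix $y\in\R^n$ and $\mu>0$. Let $\bar F$ be the average of $M$ samples, and
let $x$ maximize $\bar F(\cdot)-\frac\mu2\|\cdot-y\|^2$ over $C$. Then for
every $z\in C$,
\[
F(z)-EF(x)\le\frac\mu2\|z-y\|^2+\frac2{\mu M}.
\]
\end{lemma}

\begin{proof}
Let $x'$ be the maximizer when $f_1$ is replaced by an independent copy
$f_1'$. The function $D:=f_1-f_1'$ has Lipschitz constant at most
$\ell:=\Lambda_1+\Lambda_1'$, and $E\ell^2\le4$. Strong concavity of the two
objectives gives
\[
\mu M\|x-x'\|^2\le D(x)-D(x')\le\ell\|x-x'\|,
\]
so $D(x)-D(x')\le\ell^2/(\mu M)$. By symmetry,
$ED(x)=-ED(x')=E[\bar F(x)-F(x)]$, and this is therefore at most
$2/(\mu M)$. Finally, $\bar F(x)\ge\bar F(z)-\frac\mu2\|z-y\|^2$.
\end{proof}

\begin{definition}
For $0<\eta\le1/2$, let $q:=\lceil8\log(1/\eta)\rceil$ and
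$\rho:=2K_0\sqrt{nq}$. For $N\ge2q$, the \emph{centroid method} with
parameter $\eta$ puts $r:=\rho/\sqrt N$ and proceeds as follows.
\begin{enumerate}
\item Construct $\hat F$ by Lemma \ref{estimate}, with
$M=\lfloor N/(2q)\rfloor$.
\item Let $\hat S:=\{x\in C:\hat F(x)\ge\max\hat F-2r\}$, and let $y$ be
the centroid of $\hat S+\eta B^n$.
\item Output the point of Lemma \ref{regular}, computed from the unused
samples, with center $y$ and $\mu=2/(\eta\sqrt N)$.
\end{enumerate}
For $N<2q$, it outputs the point of Lemma \ref{regular}, computed from all
samples, with a fixed $y\in C$ and $\mu=2/\sqrt N$.
\end{definition}

\begin{theorem}\label{upper}
There is an absolute constant $K$ with the following properties.

(a) For each constant $\eta\in(0,1/2]$ there is a method such that, on
every concave problem in $\R^n$,
\[
H(\Bad(\eta))\le Kn\log(1/\eta)\log(n/\eta),
\]
and $L_N\le K\sqrt{n\log(1/\eta)/N}$ for all $N$.

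(b) Suppose $G(N)\ge0$ and $\kappa:=\limsup G(N)\sqrt{n/\log N}$ is finite.
There is a method such that, on every concave problem in $\R^n$, the set
$\Bad(e^{-G})$ has upper density at most $K\kappa^2$.
\end{theorem}

\begin{proof}
(a) We show that the centroid method satisfies these bounds with
$\Bad(7\eta)$ in place of $\Bad(\eta)$. Running it with parameter $\eta/7$
then gives the result. The sample sizes $N<2q$ have weight at most
$1+\log(2q)$, and for them Lemma \ref{regular} gives $L_N\le2/\sqrt N$. So
let $N\ge2q$.

For $s\ge0$ define
\[
S(s):=\{x\in C:F(x)\ge\max F-s\},\qquad T(s):=S(s)+\eta B^n,
\]
and $V(s):=\vol T(s)$. These are not random, and $T(s)$ is a convex body.
Call $N$ \emph{calm} if
\begin{equation}\label{calm}
V(\eta/\sqrt N)>(1-1/e)\,V(3\rho/\sqrt N).
\end{equation}
We show that the loss is small at calm $N$, and that few $N$ fail to be
calm.

Since $M\ge N/(4q)$, the event $\mathcal E$ that $\osc(\hat F-F)\le r$ has
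probability at least $1-\eta^2$. On $\mathcal E$ we have
$S(r)\subset\hat S\subset S(3r)$, and so
\[
T(\eta/\sqrt N)\subset\hat S+\eta B^n\subset T(3r).
\]
Suppose that $\mathcal E$ holds and $y\notin T(\eta/\sqrt N)$. Then some
closed halfspace with $y$ on its boundary misses $T(\eta/\sqrt N)$. By
Gr\"unbaum's theorem \cite{Gr}, a closed halfspace containing the centroid
of a convex body contains at least a fraction $1/e$ of its volume. Hence
$V(\eta/\sqrt N)\le(1-1/e)V(3r)$. Thus, if $N$ is calm, then
$y\in T(\eta/\sqrt N)$ on $\mathcal E$.

At least $N/2$ samples remain for Step 3. Conditional on Steps 1 and 2,
Lemma \ref{regular} bounds the expected loss by
\begin{equation}\label{stage}
\max F-F(z)+\frac{\|z-y\|^2/\eta+2\eta}{\sqrt N}\qquad\text{for each }z\in C.
\end{equation}
On $\mathcal E$ we can choose $z\in S(3r)$ within $\eta$ of $y$, and
(\ref{stage}) is at most $(3\rho+3\eta)/\sqrt N$. If also $N$ is calm, we
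can choose $z\in S(\eta/\sqrt N)$ within $\eta$ of $y$, and (\ref{stage}) is
at most $4\eta/\sqrt N$. Off $\mathcal E$, choose $z$ optimal. Then
$\|z-y\|\le3/2$, and (\ref{stage}) is at most $3/(\eta\sqrt N)$. Altogether,
$L_N\le(3\rho+6\eta)/\sqrt N$ always, and $L_N\le7\eta/\sqrt N$ for calm
$N$.

It remains to count. The function $\log V$ is nondecreasing and
right-continuous; let $\nu$ be its Stieltjes measure on $(0,\infty)$. Each
$T(s)$ contains a ball of radius $\eta$ and lies in a ball of radius
$1+\eta$, so $\nu$ has total mass at most $n\log(1+1/\eta)$. If $N$ is not
calm, the interval $I_N:=(\eta/\sqrt N,3\rho/\sqrt N\,]$ has mass at least
$\beta:=\log(e/(e-1))$. A point $s$ lies in $I_N$ exactly when
$\eta^2/s^2<N\le9\rho^2/s^2$. Therefore
\begin{equation}\label{count}
\beta H(\{N\text{ not calm}\})\le\sum_N\frac{\nu(I_N)}N
\le\Bigl(1+2\log\frac{3\rho}\eta\Bigr)\,n\log\Bigl(1+\frac1\eta\Bigr).
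\end{equation}
Since $\rho=O(\sqrt{n\log(1/\eta)})$, part (a) follows.

(b) Let $J_i:=\{N:4^{i-1}<\log N\le4^i\}$ for $i\ge1$, and let $G_i$ be the
larger of $1$ and $\max_{J_i}G$. Then $G_i\le(\kappa+o(1))2^i/\sqrt n$. For
$N\in J_i$ use the method of (a) with $\eta=e^{-G_i}$. The members of
$\Bad(e^{-G})$ in $J_i$ have weight at most
$KnG_i(G_i+\log n)\le(K\kappa^2+o(1))4^i$. If $M\in J_i$, summing over
$J_1,\dots,J_i$ gives at most $\frac{16}3(K\kappa^2+o(1))\log M$. Now
enlarge $K$.
\end{proof}

The two logarithms in (\ref{count}) have different sources. One counts the
losses of volume. The other is the number of scales for which each of them
can hurt us before the data reveal it. We next build a region in which both
effects occur.

Let $n\ge2$ and $m:=n-1$. Fix scales $t_0=1,t_1,t_2,\dots$ with
$t_j\ge9t_{j-1}$. For $j\ge1$, let $p(j)\in\{1,\dots,m\}$ be congruent to
$j$ modulo $m$, and set
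\[
\delta_j:=\frac1{3\sqrt{nt_j}},\qquad a_j:=\frac{4^{-\lceil j/m\rceil}}{\sqrt n}.
\]
Then $\sum_{l>j}\delta_l\le\delta_j/2$ and $\sum_l\delta_l\le1/2$. With
$e_1,\dots,e_n$ the coordinate vectors, each sign sequence $\epsilon$
determines a true objective
\[
w_\epsilon:=e_n+\sum_j\epsilon_j\delta_je_{p(j)}.
\]
Let $\Theta_j$ be the set of the $2^{\lceil j/m\rceil-1}$ sums
$\sum\pm\delta_l$, taken over those $l<j$ with $p(l)=p(j)$. The feasible
region is the Minkowski sum of segments
\[
C:=\sum_{j\ge1}\ \sum_{\theta\in\Theta_j}[-a_j,a_j]\,(e_{p(j)}-\theta e_n).
\]
Since $\sum_{i\ge1}2^{i-1}4^{-i}=1/2$, each of the first $m$ coordinates is
at most $1/(2\sqrt n)$ in absolute value on $C$. The last is at most
$\sum_l\delta_l/(2\sqrt n)$. Thus $C$ is compact and convex with diameter at
most $1$, and
\begin{equation}\label{support}
\max(v)=\sum_j\sum_{\theta\in\Theta_j}a_j\,|v_{p(j)}-\theta v_n|.
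\end{equation}

\begin{lemma}\label{guess}
Fix a method, integers $j,k\ge1$ and $N\le t_j$, and signs
$\epsilon_1,\dots,\epsilon_{j-1}$. Put $i:=j+k-1$. There is a block of $k$
signs, depending only on these data, such that whenever
$(\epsilon_j,\dots,\epsilon_i)$ differs from it, the Gaussian linear problem
with mean $w_\epsilon$ has
\begin{equation}\label{lowerbd}
L_N\ge\frac{4^{-i/m}}{96\,n\sqrt{t_i}}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\epsilon$ and $\epsilon'$ first differ at position $l$, and write
$w=w_\epsilon$ and $w'=w_{\epsilon'}$. Their common earlier signs determine
a $\theta\in\Theta_l$ for which $w_{p(l)}-\theta$ and $w'_{p(l)}-\theta$
have opposite signs and absolute values at least $\delta_l/2$. For every
$x\in C$,
\begin{equation}\label{sep}
\gap_w(x)+\gap_{w'}(x)\ge\max(w)+\max(w')-\max(w+w')\ge a_l\delta_l,
\end{equation}
because the term $(l,\theta)$ of (\ref{support}) contributes at least
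$a_l\delta_l$ to the middle expression, and every other term contributes a
nonnegative amount.

Let $\gamma:=a_i\delta_i$. For each block $b$ of $k$ signs, let $A_b$ be the
set of $x\in C$ with $\gap_{w_\epsilon}(x)<\gamma/2$ for some $\epsilon$
that begins with $(\epsilon_1,\dots,\epsilon_{j-1},b)$. These sets are
relatively open. They are disjoint, by (\ref{sep}) and because
$a_l\delta_l$ is decreasing.

Run the method on $N$ samples with mean
$w^0:=e_n+\sum_{l<j}\epsilon_l\delta_le_{p(l)}$, and single out the first
block $b$ for which $x_N\in A_b$ is most likely. For every other block this
event has probability at most $1/2$. Since
$\|w_\epsilon-w^0\|\le3\delta_j/2$, Pinsker's inequality shows that the laws
of the samples under $w_\epsilon$ and $w^0$ are within
$\frac12\sqrt{nN}\,\|w_\epsilon-w^0\|\le1/4$ in total variation. So if
$\epsilon$ continues with another block $b$, then under $w_\epsilon$ we have
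$x_N\notin A_b$ with probability at least $1/4$. Hence $L_N\ge\gamma/8$,
which implies (\ref{lowerbd}).
\end{proof}

Write $\eta^{(\kappa)}_N:=\exp(-\kappa\sqrt{(\log N)/n})$.

\begin{theorem}\label{lower}
Let $n\ge2$. In each case below there is a region $C\subset\R^n$ such that
every method has the stated property on some Gaussian linear problem over
$C$.

(a) Given a constant $\eta\le(96n)^{-2}$, we have
$H(\Bad(\eta))\ge n\log^2(1/\eta)/200$.

(b) Given $0<\kappa\le1$, the set $\Bad(\eta^{(\kappa)})$ has lower density
at least $\kappa^2/32$.

(c) For all $k\ge1$ simultaneously, $\Bad(\eta^{(2k+2)})$ has lower density
at least $1-2^{-k}$.
\end{theorem}

\begin{proof}
Choose the signs independently and uniformly. For a given $k$, call
$N\in(t_{j-1},t_j]$ \emph{missed} if $(\epsilon_j,\dots,\epsilon_{j+k-1})$
differs from the block of Lemma \ref{guess}. Conditional on
$\epsilon_1,\dots,\epsilon_{j-1}$, this has probability $1-2^{-k}$.

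(a) Put $G:=\log(1/\eta)>10$, $t_j:=e^{jG/2}$, $k:=1$ and
$J:=\lfloor mG/6\rfloor\ge nG/24$. If $N\le t_J$ is missed,
(\ref{lowerbd}) gives
\[
\sqrt N\,L_N\ge4^{-G/6}\,e^{-G/4}\,e^{-G/2}>\eta.
\]
The missed $N\in(1,t_J]$ have expected weight at least
$\frac12(JG/2-1)\ge nG^2/96-1/2\ge nG^2/200$. Some $\epsilon$ attains at
least the expectation.

(b), (c) For $\lambda>0$ let $\log t_j:=\lambda j^2/m+3j$, so that
$h_j:=\log(t_j/t_{j-1})\sim2\lambda j/m$. For $0<\omega\le1$, let $W_j$ be
the set of integers in $(t_je^{-\omega h_j},t_j]$. It has weight
$\omega h_j+O(1)$. Let $Y_j$ be the weight of its missed members.

Then $Y_j=O(j)$, $Y_j$ depends only on $\epsilon_1,\dots,\epsilon_{j+k-1}$,
and its mean conditional on $\epsilon_1,\dots,\epsilon_{j-1}$ is the
constant $(1-2^{-k})H(W_j)$. Along each residue class modulo $k$, the
variables $(Y_j-EY_j)/j^2$ are thus martingale differences with summable
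variances. By martingale convergence and Kronecker's lemma,
$\sum_{j\le J}(Y_j-EY_j)=o(J^2)$ almost surely. As
$\log t_J\sim\log t_{J+1}\sim\lambda J^2/m$, the missed members of
$\bigcup W_j$ almost surely have density $\omega(1-2^{-k})$.

For a missed $N\in W_j$, (\ref{lowerbd}) gives, as $j\to\infty$,
\begin{align*}
-\log(\sqrt N\,L_N)&\le\tfrac12\log(t_{j+k-1}/N)+\tfrac{j+k-1}m\log4+\log(96n)\\
&\le\bigl(\lambda(k-1+\omega)+\log4+o(1)\bigr)\,j/m\\
&\le\bigl(\lambda(k-1+\omega)+\log4+o(1)\bigr)\sqrt{2/\lambda}\,\sqrt{(\log N)/n},
\end{align*}
where we used $\log N\sim\lambda j^2/m$ and $m\ge n/2$.

For (b), take $k=1$, $\lambda=16/\kappa^2$ and $\omega=1/\lambda$. The
coefficient of $\sqrt{(\log N)/n}$ tends to
$(1+\log4)\sqrt2\,\kappa/4<\kappa$, and the density is $\kappa^2/32$. For
(c), take $\lambda=\omega=1$. The coefficient tends to
$\sqrt2(k+\log4)<2k+2$, and almost every $\epsilon$ works for all $k$ at
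once.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give our main result.

\begin{corollary}\label{main}
Let $n\ge2$. For constant $\eta\le(96n)^{-2}$, the least worst-case weight
of $\Bad(\eta)$ over concave problems in $\R^n$ is $n\log^2(1/\eta)$, up to
absolute constant factors. For $G(N)\ge0$, consider the guarantee
\[
L_N\le N^{-1/2}e^{-G(N)}.
\]
If $G(N)/\sqrt{\log N}\to0$, one method meets it on every concave problem
for almost all $N$. If $\liminf G(N)/\sqrt{\log N}>0$, no method does. If
$G(N)/\sqrt{\log N}\to\infty$, every method violates it for almost all $N$
on some Gaussian linear problem.
\end{corollary}

\section{Discussion and applications}

The centroid method looks at whole sample functions, but the rate does not
depend on this. In the oracle model of \cite{NY}, $F$ is concave and
Lipschitz on a compact convex $C$ of diameter at most $1$. A query at
$x\in C$ returns a random $g$ whose mean, given the past, is a supergradient
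of $F$ at $x$, and whose conditional second moment is at most $1$. Now $N$
is the number of queries.

\begin{proposition}
In the oracle model, for each constant $\eta\in(0,1/2]$ some method
guarantees $H(\Bad(\eta))=O(n^3\log^2(n/\eta))$. The three assertions about
$G$ in Corollary \ref{main} remain true.
\end{proposition}

\begin{proof}
We use the standard bound \cite{NJLS} for $M$ steps of projected stochastic
gradient ascent over a compact convex $D\subset C$, started at the
projection of $y$, with step $\eta/\sqrt M$. The average iterate $x$
satisfies
\begin{equation}\label{sgd}
F(z)-EF(x)\le(\|z-y\|^2/\eta+\eta)/(2\sqrt M)\qquad\text{for }z\in D.
\end{equation}
Define $T(s)$ as before. Let $\Gamma$ consist of the points of
$(\eta/\sqrt n)\mathbb Z^n$ in $C+\eta B^n$, and let $Q:=|\Gamma|$. Then
$\log Q=O(n\log(n/\eta))$, and $\Gamma$ meets $T(0)$. For $y\in\Gamma$, let
$\Psi(y)$ be the maximum of $F$ on $D_y:=C\cap(y+\eta B^n)$. Thus
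$y\in T(s)$ exactly when $\Psi(y)\ge\max F-s$.

Fix $x_0\in C$, let $N\ge4Q$, and put $M:=\lfloor N/(4Q)\rfloor$. For each
$y\in\Gamma$, run $M$ steps over $D_y$ to get a point $x$. Then average
$g^T(x-x_0)$ over $M$ queries at uniformly random points of the segment
$[x_0,x]$. This estimates $F(x)-F(x_0)$ without bias and with variance at
most $1/M$. It therefore estimates $\Psi(y)-F(x_0)$ with mean absolute error
at most $2/\sqrt M$. Put $\rho:=12Q^{3/2}/\eta^2$ and $r:=\rho/\sqrt N$. By
Markov's inequality, all $Q$ errors are at most $r/2$ with probability at
least $1-\eta^2$. In that case the set $\hat\Gamma$ of points whose estimate
is within $2r$ of the largest satisfies
$\Gamma\cap T(r)\subset\hat\Gamma\subset T(3r)$.

By the centerpoint theorem, there is a $y$ in the convex hull of
$\hat\Gamma$ such that every closed halfspace containing $y$ contains at
least a fraction $1/(n+1)$ of $\hat\Gamma$. Use the remaining queries for
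gradient ascent over $C$ from $y$. By (\ref{sgd}), the bound (\ref{stage})
holds. The proof of Theorem \ref{upper}(a) now applies with
$V(s):=|\Gamma\cap T(s)|$, and with $n/(n+1)$ in place of $1-1/e$ in
(\ref{calm}). It gives
\[
H(\Bad(7\eta))\le1+\log(4Q)+\frac{(1+2\log(3\rho/\eta))\log Q}{\log(1+1/n)},
\]
which is the required bound. The argument of Theorem \ref{upper}(b) then
gives the first assertion about $G$. For the other two, let the oracle
return $\xi/2$ in the problems of Theorem \ref{lower}. This has second
moment less than $1$, and halving the losses does not affect the proof of
parts (b) and (c).
\end{proof}

Exceptional sample sizes cannot be avoided altogether. Given any
$\eta_N\to0$, choose integer scales so large that
$\eta_{t_j}<4^{-j/m}/(96n)$, and choose each sign in turn against
Lemma \ref{guess}. Every $t_j$ is then bad. This is the analogue of the
lower bounds in \cite{HM,HX}, and it explains why a guarantee for all $N$
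cannot see the rate found here.

Finite dimension is also essential. Take $t_j=e^{3j}$, $k=1$ and
$\eta=1/(2000n)$. By Lemma \ref{guess}, every missed $N\le t_m$ is bad, so
the argument of Theorem \ref{lower}(a) forces $H(\Bad(\eta))\ge n/2$. Thus,
when $n$ is unrestricted, no method improves on the order $1/\eta$ of
Theorem \ref{oblivious}. For fixed $n$, by contrast, the method of
Corollary \ref{main} with $G(N)=(\log N)^{1/3}$ beats (\ref{slow}) by more
than any power of $\log N$, for almost all $N$.

The gain is a form of superefficiency \cite{LC}, and it has a price. At the
exceptional sample sizes, our guarantee exceeds the minimax rate by a factor
of order $\sqrt{n\log(1/\eta)}$. We have not matched the absolute constants,
or the dependence on $n$ in the oracle model, and we make no claim about
computational efficiency.

Finally, consider the two applications proposed in \cite{GT}. The first is
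the choice of weights in multi-criteria optimization, where $C$ is the set
of attainable criterion vectors. The second is the deliberate perturbation
of a combinatorial problem to make it tractable. In both, the true objective
is fixed, and in the first it is positive, so an average over symmetric
objectives does not apply directly. Theorem \ref{sumrule} does. For any $w$,
any error direction $u$ with mean zero, and an independent $\sigma$ whose
logarithm is uniform on $[\log\sigma_0,\log\sigma_1]$,
\[
E\,\frac{\loss(w+\sigma u,w)}\sigma\le\frac{E\max(u)}{\log(\sigma_1/\sigma_0)}.
\]
Theorem \ref{oblivious}(b) shows that, without a random objective, this
logarithmic gain is essentially all that an oblivious decision maker can
count on. If the weights are estimated from repeated unbiased assessments of
bounded variance, Corollary \ref{main} says how much more a careful one can
obtain.

\end{document}
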